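# Optimality Conditions of Arbitrary Order in Vector Optimization Problems on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—For mappings from a metric space to a Banach space ordered by a convex cone with nonempty interior, we introduce derivative chains, which continue the derivative vectors of Bakhtin and Gorokhovik to an arbitrary order. For mappings that satisfy a compactness condition and have no infinite chains, we obtain sufficient conditions for local weak and strong minimality that strictly extend their second-order theorem. The compactness condition holds for all mappings to finite-dimensional spaces and for Banach-valued analytic and quasianalytic mappings of finitely many variables. In every non-quasianalytic Denjoy–Carleman class, the second-order theorem fails for every infinite-dimensional space of values. If all finite-dimensional sections of the closure of the ordering cone are polyhedral, then, under the compactness condition alone, our conditions are necessary and sufficient and involve only finitely many orders. For every other cone, derivative chains do not determine minimality.

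**Keywords:** vector optimization, metric spaces, higher-order optimality conditions, polyhedral cones, quasianalytic mappings.

## 1. INTRODUCTION

This paper deals with local optimality in the following vector optimization problem.

A mapping $F:Q\to Y$ acts from a metric space $Q$ to a real Banach space $Y$. The space $Y$ is ordered by the relation $y_1\prec y_2\iff y_2-y_1\in P$, where $P$ is a convex cone with $\operatorname{int}P\ne\varnothing$ and $P\cap(-P)=\varnothing$. We fix $x^0\in Q$ and write
$$K:=-\operatorname{cl}P,\qquad v(x):=F(x)-F(x^0).$$
The point $x^0$ is a *point of local $\prec$-minimum* of $F$ if $v(x)\notin -P$ for all $x$ near $x^0$. Replacing $-P$ by $\operatorname{int}K$ or by $K\setminus\{0\}$, we obtain points of local *weak* and local *strong* $\prec$-minimum, respectively.

We use the scalarization of [1]. Fix $e\in\operatorname{int}P$ and set
$$B:=\{y^*\in Y^*\mid y^*\ge0\text{ on }P,\ y^*(e)=1\},\qquad \sigma(y):=\max_{y^*\in B}y^*(y).$$
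The set $B$ is nonempty, convex, and $w^*$-compact, and
$$K=\{\sigma\le0\},\qquad \operatorname{int}K=\{\sigma<0\},\qquad \sigma(y+\lambda e)=\sigma(y)+\lambda. \tag{1}$$
At a point $p$ with $\sigma(p)=0$, the subdifferential and the directional derivative of $\sigma$ are
$$\partial\sigma(p)=\{y^*\in B\mid y^*(p)=0\},\qquad \sigma'(p\,|\,z)=\max_{y^*\in\partial\sigma(p)}y^*(z). \tag{2}$$

Bakhtin and Gorokhovik [1] introduced three sets of derivative vectors. In their definitions, $x_n\to x^0$, and $t_n,\tau_n$ are positive and tend to zero. The set $DF(x^0)$ consists of the limits of $v(x_n)/t_n$. Its subset $RF(x^0)$ consists of the vectors $y$ for which one can achieve $v(x_n)=t_ny$. The set $D^2F(x^0,y)$ consists of the limits of $2(v(x_n)-t_ny)/(t_n\tau_n)$. Their sufficient condition of second order reads as follows.

**Theorem A** [1, Theorem 5]**.** *Let $\dim Y<\infty$, let $F$ be continuous at $x^0$, and assume that*

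(A) *$\sigma\ge0$ on $DF(x^0)$, and every nonzero $y\in DF(x^0)$ with $\sigma(y)=0$ lies outside $RF(x^0)$ and satisfies $\sigma'(y\,|\,z)>0$ for all nonzero $z\in D^2F(x^0,y)$ from a closed hyperplane complementary to $\mathbb Ry$.*

*Then $x^0$ is a point of local strong $\prec$-minimum of $F$.*

Our goal is to treat the degenerate case $\sigma'(y\,|\,z)=0$, to remove the restriction on the dimension, and to find out when the resulting conditions are also necessary.

Theorem 1 gives sufficient conditions of arbitrary order for mappings that satisfy a compactness condition and have no infinite derivative chains. Both assumptions are automatic if $\dim Y<\infty$, and continuity is not needed. Theorem 2 proves the compactness condition for quasianalytic mappings of finitely many variables with values in any Banach space. It also shows that, within the Denjoy–Carleman scale, quasianalyticity is necessary. Theorem 3 shows that, under the compactness condition, our conditions characterize weak and strong minimality for all mappings exactly when the finite-dimensional sections of $K$ are polyhedral. For other cones we obtain only sufficient conditions.

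Second-order conditions for vector problems were also obtained in [12] for differentiable mappings, in [7] for $C^{1,1}$ mappings, and in [10] for nondifferentiable ones. Higher-order tangent sets and the corresponding conditions are studied in [8, 16]. Compactness of difference quotients is a customary *assumption* in infinite dimensions (see, e.g., [15]). We know of no earlier result that derives it from analyticity, or that characterizes weak and strong minimality of arbitrary mappings by derivative vectors.

Several ideas are borrowed. Successive extraction of directions from a sequence is the construction of Frenet frames in [5]. Successive shrinking of a face is the idea of facial reduction [4], lexicographic derivatives [14], and lexicographic tangent cones [17]. The notion of polyhedrality is due to Klee [13] (see also [6]); its finite-dimensional equivalence with the closedness of cones of feasible directions is known [18]. Theorem 2 rests on the resolution of singularities of Bierstone and Milman [2], whose use for ideals that need not be finitely generated goes back to [3]. Related finite-dimensional and classical tools are taken from [9, 11].

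## 2. DERIVATIVE CHAINS OF MAPPINGS

Given vectors $y_1,y_2,\ldots\in Y$, put $B_0:=B$ and $N_0:=\{0\}$. For $j\ge1$, put
$$B_j:=\{y^*\in B_{j-1}\mid y^*(y_j)=0\},\qquad N_j:=\{y\in Y\mid y^*(y)=0\ \ \forall\,y^*\in B_j\}.$$
Let $|y|_j:=\operatorname{dist}(y,N_j)$ and, if $B_j\neq\varnothing$, let $\sigma_j(y):=\max_{y^*\in B_j}y^*(y)$. Thus, $B_j$ is the set of multipliers that are still active after $j$ steps. These multipliers and $\sigma_j$ are continuous in the seminorm $|\cdot|_j$.

**Definition 1.** A tuple $(y_1,\ldots,y_k)$ is a *derivative chain* (briefly, a *chain*) *of order $k$* of $F$ at $x^0$ if $y_j\notin N_{j-1}$ for $j\le k$, $\sigma_{j-1}(y_j)=0$ for $j<k$, and there exist $x_n\to x^0$ and $t_{j,n}>0$ such that
$$\left|\frac{v(x_n)}{t_{j,n}}-y_j\right|_{j-1}\to0,\qquad j=1,\ldots,k. \tag{3}$$
We say that $(x_n)$ *generates* the chain. The chain is *ascending*, *critical*, or *descending* according as $\sigma_{k-1}(y_k)$ is positive, zero, or negative. A critical chain is *radial* if some generating sequence satisfies $v(x_n)\in N_k$ for all $n$. An *infinite chain* is a sequence $(y_j)$ all of whose initial segments are chains.

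If $F$ is continuous at $x^0$, then the chains of order one are the nonzero elements of $DF(x^0)$. Each later vector records the leading part of the increment that the active multipliers can still detect.

For a given generating sequence, $y_j$ is determined up to a positive factor and a summand from $N_{j-1}$. Such changes affect neither $B_j$ nor the type of the chain.

It follows from (3) that $v(x_n)\notin N_{k-1}$ for large $n$ and
$$y^*(v(x_n))/t_{j,n}\to y^*(y_j)\quad\text{for all } y^*\in B_{j-1}. \tag{4}$$
For $j<k$, we have $y_j\in N_j$, so $|v(x_n)|_j\le|v(x_n)-t_{j,n}y_j|_{j-1}=o(t_{j,n})$. Since $|v(x_n)|_j/t_{j+1,n}\to|y_{j+1}|_j>0$, we get
$$t_{j+1,n}=o(t_{j,n}). \tag{5}$$

A critical chain satisfies
$$N_0\subsetneq N_1\subsetneq\dots\subsetneq N_k\ne Y,\qquad B_1\supsetneq\dots\supsetneq B_k\ne\varnothing.$$
Hence, the order of a chain never exceeds $\dim Y$. If $\partial\sigma(p)$ is a singleton at every nonzero boundary point $p$ of $K$, as for Lorentz cones of any dimension, then the order is at most two.

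**Definition 2.** Let $N$ be a closed subspace of $Y$. The mapping $F$ is *compact modulo $N$* at $x^0$ if, whenever $x_n\to x^0$ and $v(x_n)\notin N$, the cosets of $v(x_n)/\operatorname{dist}(v(x_n),N)$ have a convergent subsequence in $Y/N$.

Our compactness condition is the following.

(C) *At $x^0$, the mapping $F$ is compact modulo $\{0\}$ and modulo the subspace $N_k$ of every critical chain $(y_1,\dots,y_k)$.*

Every mapping with values in a finite-dimensional subspace is compact modulo every closed subspace.

We shall also use (3) along an ultrafilter on $Q$, with positive functions $t_j(x)$ in place of $t_{j,n}$. Relations (4) and (5) remain valid in this form.

**Lemma 1.** *Suppose that* (C) *holds and there are no infinite chains. Let $\mathcal U$ be an ultrafilter on $Q$ that converges to $x^0$ and contains the set $\{v\ne0\}$. Then* (3) *holds along $\mathcal U$ for a chain that is ascending, or descending, or radial with $\{v\in N_k\}\in\mathcal U$.*

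**Proof.** If (3) holds along $\mathcal U$, we obtain a generating sequence by choosing $x_n$ within $1/n$ of $x^0$ so that all quantities in (3) are less than $1/n$. This choice can be made inside any given member of $\mathcal U$.

Suppose that a critical chain of order $j\ge0$ has been constructed (for $j=0$, it is empty). If $\{v\in N_j\}\in\mathcal U$, then $j\geq1$, the chain is radial, and we stop. Otherwise, for $v(x)\notin N_j$, put $t_{j+1}(x):=|v(x)|_j$ and let $\varphi(x)\in Y/N_j$ be the coset of $v(x)/t_{j+1}(x)$.

For every $\delta>0$, the values of $\varphi$ on some neighborhood of $x^0$ are covered by finitely many balls of radius $\delta$. Indeed, otherwise we could choose $x_n\to x^0$ with the points $\varphi(x_n)$ at mutual distances at least $\delta$, contrary to (C). The preimage of one of these balls belongs to $\mathcal U$. Since $Y/N_j$ is complete, $\varphi$ converges along $\mathcal U$ to a coset of norm one. Let $y_{j+1}$ be a representative of this coset.

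If the extended chain is critical, we repeat the step; otherwise, we stop. The process is finite because there are no infinite chains. The lemma is proved.

## 3. SUFFICIENT CONDITIONS OF ARBITRARY ORDER FOR POINTS OF LOCAL $\prec$-MINIMUM

**Theorem 1** (sufficient conditions of arbitrary order)**.** *Suppose that $F:Q\to Y$ satisfies* (C) *and has no infinite chains at $x^0$. (If $\dim Y<\infty$, every mapping has these properties.)*

(a) *There are no descending chains if and only if, for some nonempty finite set $S\subset B$,*
$$\max_{y^*\in S}y^*(v(x))\ge0\quad\text{for all $x$ near }x^0. \tag{6}$$
*In this case, $x^0$ is a point of local weak $\prec$-minimum of $F$.*

(b) *There are neither descending nor radial chains if and only if, for some nonempty finite set $S\subset B$,*
$$\max_{y^*\in S}y^*(v(x))>0\quad\text{for all $x$ near $x^0$ with }v(x)\ne0. \tag{7}$$
*In this case, $x^0$ is a point of local strong $\prec$-minimum of $F$.*

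**Proof.** By (1), inequalities (6) and (7) imply the stated kinds of minimality.

Let $(x_n)$ generate a descending chain, or a radial chain with $v(x_n)\in N_k$. If $y^*\in B_{j-1}\setminus B_j$ for some $j\le k$, then $y^*(y_j)<0$, and (4) gives $y^*(v(x_n))<0$ for large $n$. For a descending chain, $B_k=\varnothing$, so this applies to all $y^*\in B$, and no finite set satisfies (6) or (7). For a radial chain, the remaining functionals $y^*\in B_k$ vanish at $v(x_n)$. Since $v(x_n)\ne0$ for large $n$, no finite set satisfies (7).

Conversely, suppose that no finite set satisfies (7). Then the sets
$$\{x\mid d_Q(x,x^0)<\varepsilon,\ v(x)\ne0,\ y^*(v(x))\le0\ \ \forall\,y^*\in S\},$$
where $\varepsilon>0$ and $S\subset B$ is nonempty and finite, form a filter base. Extend it to an ultrafilter $\mathcal U$ and take the chain from Lemma 1. By (4), $y^*(y_k)\le0$ for all $y^*\in B_{k-1}$. Hence, the chain is not ascending, so it is descending or radial.

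If no finite set satisfies (6), we use the same sets with the inequalities $y^*(v(x))<0$. Now the third alternative of Lemma 1 is also impossible, because any $y^*\in B_k$ vanishes on $N_k$. Thus, the chain is descending. The theorem is proved.

The next statement contains Theorem A.

**Corollary 1.** *Let $Y$ be any Banach space. Suppose that, at $x^0$, the mapping $F$ is continuous, is compact modulo every closed subspace, and satisfies* (A)*. Then every chain has order at most two, and no chain is descending or radial. Consequently,* (7) *holds for a finite set $S$, and $x^0$ is a point of local strong $\prec$-minimum.*

**Proof.** By (A), no chain of order one is descending. Let $(x_n)$ generate a critical chain $(y_1)$, and let $L$ be the hyperplane from (A). Write $v(x_n)=s_ny_1+r_n$ with $r_n\in L$. Then $s_n/t_{1,n}\to1$, $s_n\to0$, and $r_n=o(s_n)$. Since $y_1\notin RF(x^0)$, we have $r_n\ne0$ for large $n$.

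The space $L$ is isomorphic to $Y/\mathbb Ry_1$. Hence, along a subsequence, $r_n/\|r_n\|$ converges to a unit vector $z\in L$. Taking $t_n=s_n$ and $\tau_n=2\|r_n\|/s_n$, we see that $z\in D^2F(x^0,y_1)$. Therefore, $\sigma_1(z)=\sigma'(y_1\,|\,z)>0$ and, in particular, $z\notin N_1$.

Along the subsequence, $\big|v(x_n)/\|r_n\|-z\big|_1\to0$, so $v(x_n)\notin N_1$ for its large indices. Thus, $(y_1)$ is not radial. If $(x_n)$ generates a chain $(y_1,y_2)$, then $y_2$ is a positive multiple of $z$ modulo $N_1$, and this chain is ascending. It remains to apply Theorem 1. The corollary is proved.

**Example 1.** Let $Y=\mathbb R^m$, $P=\mathbb R^m_+\setminus\{0\}$, $Q=[0,1]$, $x^0=0$, and
$$F_\pm(s)=(-s,-s^2,\ldots,-s^{m-1},\pm s^m).$$
Denote the coordinate vectors by $e^j$. Up to the changes described after Definition 1, the chains are the initial segments of $(-e^1,\ldots,-e^{m-1},\pm e^m)$, and none is radial. Theorem 1 shows that $0$ is a point of local strong $\prec$-minimum of $F_+$. For $m\ge3$, condition (A) fails by Corollary 1. For $F_-$, the origin is not even a point of local weak $\prec$-minimum, although the chains of orders less than $m$ are the same. Thus, the order $\dim Y$ may be needed.

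**Example 2.** Let $Y=\ell^\infty$ with the cone of nonzero nonnegative sequences, and let $F(s)=(-s,-s^2,\ldots)$ on $[0,1/2]$. The chains at $0$ are the initial segments of $(-e^1,-e^2,\ldots)$, and $N_j=\operatorname{span}\{e^1,\ldots,e^j\}$. Condition (C) holds and no chain is descending or radial, but $F(s)\prec F(0)$ for $s>0$. Hence, infinite chains must be excluded in Theorem 1(b).

## 4. MAPPINGS WITH VALUES IN INFINITE-DIMENSIONAL SPACES

Let $M=(M_k)_{k\ge0}$ be a positive logarithmically convex sequence with $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A $C^\infty$ mapping $G$ from an open subset of $\mathbb R^d$ to a Banach space belongs to the *Denjoy–Carleman class* $C^M$ if, on each compact set,
$$\|\partial^\alpha G\|\le A^{|\alpha|+1}\alpha!\,M_{|\alpha|}$$
for some $A>0$ and all multi-indices $\alpha$. The class is *quasianalytic* if
$$\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty. \tag{8}$$
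For $M_k\equiv1$, we obtain the real analytic mappings.

Scalar $C^M$ functions are closed under composition and differentiation. Under (8), such a function on a connected open set vanishes identically if its Taylor series at one point is zero [2, Sections 2–4]. We use the following consequence of [2, Theorem 5.9].

**Theorem B.** *Let* (8) *hold, and let $f_1,\ldots,f_r$ be real $C^M$ functions near $a\in\mathbb R^d$ whose germs at $a$ are not all zero. Then there is a proper surjective $C^M$ mapping $\pi$ from a $C^M$ manifold $W'$ onto a neighborhood of $a$ with the following property. Near each $b\in W'$, the ideal generated by the functions $f_i\circ\pi$ is generated by a monomial in suitable $C^M$ coordinates centered at $b$.*

**Theorem 2** (on compactness)**.** (a) *Let* (8) *hold, and let $F=G\circ H$ near $x^0$, where $H:Q\to\mathbb R^d$ is continuous at $x^0$ and $G$ is a $Y$-valued $C^M$ mapping near $H(x^0)$. Then $F$ is compact at $x^0$ modulo every closed subspace of $Y$.*

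(b) *Let* (8) *fail, and let $\dim Y=\infty$. Then, for any cone $P$ as in Section 1, there is a $C^M$ mapping $F:\mathbb R\to Y$ that satisfies* (A) *at $0$ and has no chains there, while $0$ is not a point of local weak $\prec$-minimum.*

**Proof.** (a) Put $a:=H(x^0)$. We may replace $G$ by the composition of $G-G(a)$ with a quotient mapping. It therefore suffices to prove that, if $u_n\to a$ and $G(u_n)\ne0$, then $G(u_n)/\|G(u_n)\|$ has a convergent subsequence.

Consider the ideal of formal power series generated by the Taylor series at $a$ of all the functions $y^*\circ G$, $y^*\in Y^*$. It is nonzero, since otherwise $G$ would vanish on a ball about $a$. The ring of formal power series is Noetherian, so the ideal is generated by the Taylor series of finitely many functions $f_i=y_i^*\circ G$.

Apply Theorem B to these functions. Since $\pi$ is proper and surjective, after passing to a subsequence we have $u_n=\pi(b_n)$, where $b_n\to b$ and $\pi(b)=a$. Choose a coordinate cube centered at $b$, with coordinates $\xi$, on which the functions $f_i\circ\pi$ generate the same ideal as $\xi^\alpha$.

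For every $y^*\in Y^*$, the Taylor series of $y^*\circ G\circ\pi$ at $b$ is a formal combination of those of the $f_i\circ\pi$. Hence, it is divisible by $\xi^\alpha$. For $l<\alpha_j$, the restriction of $\partial_j^l(y^*\circ G\circ\pi)$ to the hyperplane $\xi_j=0$ thus has zero Taylor series at $b$. By quasianalyticity, it vanishes on the whole section of the cube. The cube does not depend on $y^*$, so
$$\partial_j^l(G\circ\pi)=0\quad\text{for }\ \xi_j=0,\ \ l<\alpha_j.$$
Applying Taylor's formula with integral remainder to each variable in turn, we obtain $G\circ\pi=\xi^\alpha E$ with a smooth $Y$-valued mapping $E$.

On the other hand, $\xi^\alpha=\sum_i g_i\,(f_i\circ\pi)$ with smooth $g_i$. Hence, $\sum_i g_i\,y_i^*(E)=1$ on a dense subset of the cube and, by continuity, at $b$. Thus, $E(b)\ne0$. It remains to observe that
$$\frac{G(u_n)}{\|G(u_n)\|}=\pm\frac{E(b_n)}{\|E(b_n)\|}$$
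and to pass to a subsequence with a constant sign.

(b) The sequence $\mu_k:=M_{k-1}/(kM_k)$ is decreasing and summable. For $\eta>0$, put $a_0:=\eta$ and $a_k:=\min\{\eta,2\mu_k\}$. By [9, Theorem 1.3.5], there is a nonzero smooth function $\varphi\ge0$, supported in $[0,\sum a_k]$, with $|\varphi^{(k)}|\le2^k/(a_0\cdots a_k)$. This bound is at most $C_\eta k!M_k$, and $\sum a_k\to0$ as $\eta\to0$. By translating and multiplying by constants, we obtain nonzero smooth functions $\varphi_j\ge0$ supported in $(1/(j+1),1/j)$ with $|\varphi_j^{(k)}|\le2^{-j}k!M_k$ for all $k$.

By Riesz's lemma, a small ball about $-e$ on which $\sigma\le-1/2$ contains a sequence $(w_j)$ with no convergent subsequence. Put $F:=\sum_j\varphi_jw_j$. Then $F\in C^M$, $F(0)=0$, and $F$ takes values in $\operatorname{int}K$ at points arbitrarily close to $0$.

A nonzero element of $DF(0)$ would be a limit of positive multiples of vectors $w_{j_n}$ with $j_n\to\infty$. The norms $\|w_j\|$ are bounded and bounded away from zero, so a subsequence of $(w_j)$ would converge. Hence, $DF(0)=\{0\}$. Consequently, (A) holds and there are no chains. The theorem is proved.

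Combining Theorem 2 with Corollary 1, we obtain the following result.

**Corollary 2.** *Let $\dim Y=\infty$. Condition* (A) *is sufficient for local strong $\prec$-minimality of all $Y$-valued $C^M$ mappings of finitely many variables, restricted to arbitrary subsets $Q$ of their domains, if and only if the class $C^M$ is quasianalytic. In particular, it is sufficient for real analytic mappings.*

## 5. NECESSARY AND SUFFICIENT CONDITIONS FOR POINTS OF LOCAL $\prec$-MINIMUM

**Definition 3** (cf. [13])**.** The cone $K$ is *Klee polyhedral* if its intersection with every finite-dimensional subspace is a polyhedral cone.

For $\dim Y<\infty$, this is ordinary polyhedrality. In infinite dimensions, such a cone need not be a finite intersection of half-spaces. An example is $\{(t,u)\in\mathbb R\times c_0\mid t\ge\|u\|\}$, since the unit ball of every finite-dimensional subspace of $c_0$ is a polytope [13].

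**Theorem 3** (a criterion of minimality)**.** (a) *Let $K$ be Klee polyhedral, and let $F:Q\to Y$ satisfy* (C)*. Then:*

(i) *$x^0$ is a point of local weak $\prec$-minimum if and only if there are no descending chains;*

(ii) *$x^0$ is a point of local strong $\prec$-minimum if and only if there are neither descending nor radial chains;*

(iii) *the orders of all chains of $F$ at $x^0$ are bounded by one finite number.*

(b) *Let $K$ not be Klee polyhedral. Then there are two continuous mappings from $[0,1]$ to a subspace of $Y$ of dimension at most three that have the same chains at $0$, none of them radial. For one of these mappings, $0$ is a point of local strong $\prec$-minimum; for the other, it is not a point of local weak $\prec$-minimum.*

The proof uses the following property of the cone.

(R) *If $\sigma(p)=0$ and $\sigma'(p\,|\,z)\le0$, then $p+\tau z\in K$ for all small $\tau>0$.*

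A Klee polyhedral cone has this property. Indeed, put $L:=\operatorname{span}\{p,z,e\}$. By (1), the epigraph of $\sigma|_L$ is the polyhedral set $\{(y,\lambda)\mid y-\lambda e\in K\cap L\}$. Hence, $\sigma(p+\tau z)=\tau\sigma'(p\,|\,z)$ for small $\tau>0$.

**Lemma 2.** *Let* (R) *hold. For any chain, one can choose successively numbers $\varepsilon_j>0$ such that the points $p_0:=0$, $p_j:=p_{j-1}+\varepsilon_jy_j$ have the following properties.*

(i) *If $(y_1,\ldots,y_j)$ is critical, then $\sigma(p_j)=0$, $\partial\sigma(p_j)=B_j$, and $K$ contains a neighborhood of $p_j$ in $N_j$.*

(ii) *If $(y_1,\ldots,y_k)$ is descending, then $\sigma(p_k)<0$. If it is ascending, then $\sigma_{k-1}(p_k)>0$.*

*Moreover, no mapping has an infinite chain.*

**Proof.** We have $\partial\sigma(p_0)=B_0$. If $\partial\sigma(p_{j-1})=B_{j-1}$, then $\sigma'(p_{j-1}\,|\,y_j)=\sigma_{j-1}(y_j)$ by (2). In the descending and ascending cases, any small $\varepsilon_j$ gives (ii).

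In the critical case, use (R) to choose $\varepsilon_j$ with $p_{j-1}+2\varepsilon_jy_j\in K$. The point $p_j$ is the midpoint between this point and $p_{j-1}$. A functional from $B$ vanishes at $p_j$ exactly when it vanishes at both endpoints, that is, when it belongs to $B_j$. Hence, $\sigma(p_j)=0$, $\partial\sigma(p_j)=B_j$, and $p_j\in N_j$.

The set $\{w\in N_j\mid p_j\pm w\in K\}$ is closed, convex, and symmetric. By (R), it is absorbing in the Banach space $N_j$. By Baire's theorem, it is a neighborhood of zero in $N_j$. This proves (i).

Suppose that there is an infinite chain. Choose $c_j>0$ with $\sum jc_j\|p_j\|<\infty$, and put
$$p:=\sum_{j\ge1} c_jp_j,\qquad w:=\sum_{j\ge1} jc_jp_j.$$
Then $p\in K$, and the functionals from $B$ that vanish at $p$ form the set $\bigcap_jB_j$. This set is nonempty by compactness, and its elements vanish at $w$. By (R), $p-\tau w\in K$ for some $\tau>0$.

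Take an integer $J\ge1/\tau$ and $y^*\in B_J\setminus B_{J+1}$. Then $y^*(p_j)=0$ for $j\le J$, $y^*(p_{J+1})<0$, and $y^*(p_j)\le0$ for all $j$. Therefore,
$$y^*(p-\tau w)=\sum_{j>J}c_j(1-\tau j)\,y^*(p_j)>0,$$
which is a contradiction. The lemma is proved.

**Lemma 3.** *Let* (R) *hold, and let a $Y$-valued function $v$ satisfy* (3) *for a chain $(y_1,\ldots,y_k)$ along a sequence or an ultrafilter. Then, eventually,*
$$v=\sum_{j=1}^ks_jb_j,\qquad s_j>0,\qquad b_j\in N_j\ \ (j<k), \tag{9}$$
*where $b_j\to p_j$ for all $j$. If the chain is critical and $v\in N_k$, then also $b_k\in N_k$.*

**Proof.** We use induction on $k$. By (3), there are vectors $q\to0$ with $v/t_k-y_k-q\in N_{k-1}$. Put $s_k:=t_k/\varepsilon_k$ and $b_k:=p_k+\varepsilon_kq$. Then
$$v-s_kb_k=v-t_k(y_k+q)-s_kp_{k-1}\in N_{k-1}.$$
In particular, $v\in N_k$ implies $b_k\in N_k$. For $k=1$, the remainder $v-s_kb_k$ is zero. For $k>1$, relation (5) gives $s_kb_k=o(t_j)$ for $j<k$. Hence, the remainder satisfies (3) for the critical chain $(y_1,\ldots,y_{k-1})$ and lies in $N_{k-1}$, so the induction hypothesis applies to it. The lemma is proved.

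**Proof of Theorem 3.** (a) We use only property (R). By Lemma 2, there are no infinite chains, so sufficiency in (i) and (ii) follows from Theorem 1.

To prove necessity, apply (9) to a generating sequence. By Lemma 2, eventually $b_j\in K$ for $j<k$. If the chain is descending, then eventually $b_k\in\operatorname{int}K$, whence $v(x_n)\in\operatorname{int}K$. If it is radial and $v(x_n)\in N_k$, then eventually $b_k\in K$, whence $v(x_n)\in K\setminus\{0\}$. This proves (i) and (ii).

We turn to (iii). Let $c=(y_1,\ldots,y_k)$ be an ascending, descending, or radial chain. For $\delta>0$, denote by $A_c$ the set of points $x$ at which $v(x)$ has a representation (9) with $\|b_j-p_j\|\le\delta$ for all $j$ and, in the radial case, with $b_k\in N_k$. By Lemma 2, we can fix $\delta$ and $\gamma>0$ so small that every such representation has the following properties.

1. For all $j$, we have $|b_j|_{j-1}\ge\gamma$. This is possible because $|p_j|_{j-1}=\varepsilon_j|y_j|_{j-1}>0$.
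2. In the descending case, $\sigma(b_k)\le-\gamma$. In the ascending case, $\sigma_{k-1}(b_k)\ge\gamma$.
3. For $j<k$, and for $j=k$ in the radial case, $2b_j-p_j\in K$. In other words, $y^*(b_j)\le\frac12y^*(p_j)\le0$ for all $y^*\in B$.

By Lemmas 1 and 3, every ultrafilter that converges to $x^0$ and contains $\{v\neq0\}$ contains some $A_c$. Hence, finitely many sets $A_c$ cover the part of $\{v\neq0\}$ in some neighborhood of $x^0$; otherwise, the uncovered parts would form a filter base. Thus, every chain has a generating sequence in one of these finitely many sets. It suffices to show that a critical chain $(y'_1,\ldots,y'_m)$ generated by a sequence in $A_c$ has $m\le k$.

We mark the objects of this chain with primes. Let us prove by induction on $i$ that $(B'_i,N'_i)=(B_l,N_l)$, where $l\le k$ increases strictly with $i$, and $l=k$ is possible only if $c$ is radial. For $i=0$, take $l=0$.

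Suppose that the assertion holds for some $i<m$. Then $l<k$, since otherwise $v(x_n)\in N_k=N'_i$ for all $n$. Write $y':=y'_{i+1}$, $t_n:=t'_{i+1,n}$, and
$$v(x_n)/t_n=\sum_j\lambda_{j,n}b_{j,n},\qquad\lambda_{j,n}>0.$$
For $j>l$, property 1 gives
$$\gamma\lambda_{j,n}\le\Big|v(x_n)/t_n-\sum_{r>j}\lambda_{r,n}b_{r,n}\Big|_{j-1}.$$
Since $|v(x_n)/t_n|_l$ is bounded, downward induction on $j$ shows that the sequences $(\lambda_{j,n})_n$, $j>l$, are bounded. We may assume that they converge to numbers $\lambda_j$. These are not all zero, because $y'\notin N_l$. Let $h>l$ be the largest index with $\lambda_h>0$. Then
$$y^*(y')=\lim_{n\to\infty}\sum_{j=l+1}^h\lambda_{j,n}\,y^*(b_{j,n})\quad\text{for all }y^*\in B_l. \tag{10}$$

If $h=k$ and $c$ is descending, properties 2 and 3 give $\sigma_l(y')\le-\gamma\lambda_k$. If $h=k$ and $c$ is ascending, then
$$\sigma_l(y')\ge\sigma_{k-1}(y')=\lim_{n\to\infty}\lambda_{k,n}\sigma_{k-1}(b_{k,n})\ge\gamma\lambda_k.$$
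Both conclusions contradict $\sigma_l(y')=0$.

In the remaining cases, $b_{j,n}\in N_j$ and property 3 holds for all $j\le h$. By (10), we have $y^*(y')=0$ for $y^*\in B_h$, and $y^*(y')\le\frac12\lambda_hy^*(p_h)<0$ for $y^*\in B_l\setminus B_h$. Therefore, $B'_{i+1}=B_h$ and $N'_{i+1}=N_h$. This completes the induction and proves (iii).

(b) We first show that (R) fails. Assume that it holds, and let $L\subset Y$ be a finite-dimensional subspace. The origin is a point of local strong $\prec$-minimum of the inclusion mapping of $Q:=(L\setminus K)\cup\{0\}$ into $Y$. By the proof of part (a) and Theorem 1, inequality (7) holds for a finite set $S\subset B$. By homogeneity,
$$K\cap L=\{y\in L\mid y^*(y)\le0\ \ \forall\,y^*\in S\}.$$
Thus, $K$ is Klee polyhedral, contrary to the assumption.

Since (R) fails and $K$ is convex, there exist $p$ and $z$ such that $\sigma(p)=0$, $\sigma'(p\,|\,z)\le0$, and $\rho(\tau):=\sigma(p+\tau z)>0$ for all $\tau>0$. It follows that $\sigma'(p\,|\,z)=0$, $\rho(\tau)=o(\tau)$, and $p\ne0$. For $\theta\in\{1/2,\,2\}$, put
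$$F_\theta(\tau):=\tau\big(p+\tau z-\theta\rho(\tau)e\big),\qquad\tau\in[0,1].$$
By (1), $\sigma(F_\theta(\tau))=(1-\theta)\tau\rho(\tau)$. Hence, $0$ is a point of local strong $\prec$-minimum of $F_{1/2}$ and is not a point of local weak $\prec$-minimum of $F_2$.

For both mappings, every sequence of positive numbers tending to zero gives $y_1=p$. Note that $e\notin N_j$ whenever $B_j\ne\varnothing$. If $z\in N_1$, the next vector is $y_2=-e$. If $z\notin N_1$, the next vectors are $y_2=z$ and $y_3=-e$. In either case, the chain ending with $-e$ is descending and cannot be extended. No chain is radial, because $F_\theta(\tau)$, $\tau>0$, is congruent to a nonzero multiple of $e$ modulo $N_1$ in the first case and modulo $N_2$ in the second. Thus, the two mappings have the same chains. The theorem is proved.

Theorems 1–3 together give the following criterion.

**Corollary 3.** *Let $K$ be Klee polyhedral. Suppose that either $\dim Y<\infty$ and $F$ is arbitrary, or $F$ is as in Theorem* 2(a)*. Then there is an integer $k$ such that $x^0$ is a point of local weak (strong) $\prec$-minimum of $F$ if and only if no chain of order at most $k$ is descending (respectively, descending or radial). This is also equivalent to* (6) *(respectively,* (7)*) for some finite set of multipliers. If $\dim Y<\infty$, one can take $k=\dim Y$.*

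By Example 1, the last bound cannot be lowered for the Pareto order.
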